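# The Price of Idle Agents: Minimax Dynamic Regret for Distributed Online Optimization Under a Gradient Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed online optimization often runs on agents with little computing power, yet the TV-HSGT method of Shi, Yuan, Zhu and Wen activates all $n$ agents in every round. Its dynamic regret bound involves the squared path length $P$ of the minimizers and the squared variation $Q$ of the local gradients. This paper determines how far the computation and the dependence on $Q$ can be reduced. We prove a lower bound for every algorithm that activates at most $m$ agents per round, when $n$ is at least the squared condition number. A rotating-panel method attains this bound on time-varying digraphs, up to an absolute constant and an additive latency term. With all agents active, $Q$ can be removed from the regret. A single idle agent forces a term proportional to $Q^{2/3}P^{1/3}$. With exact gradients, bounded conditioning and bounded latency, order $\sqrt n$ active agents are necessary and sufficient for regret $O(P+Q)$.

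## 1 Introduction

Networks of sensors, vehicles and learning devices often have to minimize an average of losses held by different agents. When the losses drift, the network must follow a moving minimizer. Its performance is then measured by dynamic regret, the accumulated excess loss over the current minimizers.

Gradient tracking gives dynamic regret bounds without bounded gradients [2]. Shi et al. [1] extend this approach to stochastic gradients and time-varying digraphs. Their method, TV-HSGT, has regret $O(1+P+Q+\beta^2\sigma^2T)$. Here $\sigma^2$ is the gradient variance, $\beta$ is a mixing parameter, and the hidden constant depends on the network and the tuning. The method is motivated by limited computational resources, but every agent computes in every round.

We ask whether $Q$ is needed and how many agents must be active. The two questions are linked. Without a gradient bound, a random agent is not a bounded-variance oracle for the global gradient. Only $Q$ ties the present loss of an idle agent to its past reports.

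**Table 1.** Comparison with related results.

| Works | Active agents | Drift? | Unbounded heterogeneity? | Lower bound |
|---|---|---|---|---|
| Shi et al. [1] | all | ✓ | ✓ | none |
| SAGA [6], FedVARP [7] | subset | ✗ | ✓ | none |
| Rizk et al. [9] | subset | ✓ | ✗ | none |
| Mavrothalassitis et al. [11] | subset | growing sum | ✗ | polynomial gap |
| This paper | subset or all | ✓ | ✓ | matching up to latency |

For a single stochastic oracle, the balance between noise and drift is well understood [3, 4, 5]. For static sums, stored gradients remove the effect of heterogeneity [6, 7], and tight complexity bounds are known [8]. Under drift, Rizk et al. [9] analyze partial participation with bounded heterogeneity, and Dorn et al. [10] optimize client-specific data windows. Continual finite-sum minimization [11] adds new components but leaves old ones unchanged. To our knowledge, no matching bounds were known for a drifting sum under a query budget.

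Our algorithm builds on the idea of estimating changes instead of levels. This idea appears in rotating-panel surveys [12], SARAH [13], dynamic trace estimation [14, 15] and its recent generalization [16]. The use of several time scales comes from multilevel Monte Carlo [17] and also appears in [15]. In our setting, the noise does not cancel in a difference, past losses cannot be queried, and estimation errors feed back into the quantity being estimated.

Let the local losses be $L$-smooth and their average $\mu$-strongly convex, and put $\kappa=L/\mu$. The contributions are as follows.

1. For $n\ge\kappa^2$ and large $T$, every algorithm with $m$ queries per round has worst-case regret at least a constant times
$$
\mu P+\Big(\frac{\sigma^2T}{m}\Big)^{2/3}\Big(\frac P\mu\Big)^{1/3}
+\min\Big\{\frac{(n-m)V}{\mu m^2},\ \Big(\frac{n(n-m)V}{m^3}\Big)^{2/3}\Big(\frac P\mu\Big)^{1/3}\Big\}.\tag{1}
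$$
Here $V=Q+L^2P$ for the losses of [1], and $V=Q+L\sqrt{PQ}$ if the local losses are convex. The first two terms are classical in form. The third is new.

2. For $m\ge6$, we give an algorithm whose regret is at most a constant times the sum of (1) and $\kappa LD^2P$, where $D$ is the time a message needs to reach every agent. There are no logarithmic factors.

3. The bounds show that a drifting sum can be tracked faster than it can be read. For convex local losses with $\sigma=0$ and $Q=\mu^2P$, the optimal effective lag is of order $\sqrt{n\kappa}/m$ rounds, apart from latency. One pass over the agents takes $n/m$ rounds.

Section 2 states the problem, Section 3 the algorithm, and Section 4 the bounds. Section 5 constructs the hard instances, and Section 6 concludes. The lemmas are proved in the appendix.

## 2 PROBLEM FORMULATION

Agent $i\in\{1,\dots,n\}$ holds losses $f_{i,t}(x)=\mathbb E\,\hat f_{i,t}(x;\xi)$ on $\mathbb R^d$ for $t=0,\dots,T$. The losses are fixed in advance, and $d$ is arbitrary. Let $f_t=\frac1n\sum_if_{i,t}$, with minimizer $x_t^*$.

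**Definition 1 (Budget and dynamic regret).** In round $t\ge1$, an algorithm with *budget* $m$ fixes a decision $x_t$ and then makes at most $m$ queries. In a query, one agent $i$ draws a fresh independent sample $\xi$ and returns $\nabla\hat f_{i,t}(\cdot\,;\xi)$ at up to two points. Decisions and queries may depend on all earlier answers and on internal randomness. The dynamic regret is
$$R_T^d=\mathbb E\sum_{t=1}^T\big[f_t(x_t)-f_t(x_t^*)\big].$$

TV-HSGT has budget $n$. For any fixed sequence of weight matrices, the weighted average at which [1] measures regret is an admissible decision.

We use the regularity measures of [1]:
$$p_t=\|x^*_{t+1}-x^*_t\|,\qquad q_t=\max_i\sup_x\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|.$$

**Assumption 1.** Each $f_t$ is $\mu$-strongly convex.

**Assumption 2.** The stochastic gradients are unbiased, have variance at most $\sigma^2$, and satisfy
$$\mathbb E\|\nabla\hat f_{i,t}(x;\xi)-\nabla\hat f_{i,t}(y;\xi)\|^2\le L^2\|x-y\|^2.$$
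In particular, each $f_{i,t}$ is $L$-smooth.

**Assumption 3.** $\sum_{t<T}p_t^2\le P$ and $\sum_{t<T}q_t^2\le Q$.

**Assumption 4 (Warm start).** $x_0^*=0$, and $\nabla f_{i,0}(0)=0$ for every $i$.

Assumption 4 removes the initial-condition term. It amounts to knowing $x_0^*$ and the local gradients there, because one can then translate and subtract linear terms that sum to zero.

Since $p_t\le q_t/\mu$, we take $0<\mu^2P\le Q<\infty$. Throughout, $1\le m\le n$ and $n\ge\max\{2,\kappa^2\}$. We treat two classes together.

- The *general class* is defined by Assumptions 1–4. For it, put $V=Q+L^2P$ and $\chi=\kappa^2$.
- The *convex class* also requires each $f_{i,t}$ to be convex. For it, put $V=Q+L\sqrt{PQ}$ and $\chi=\kappa$.

In both classes, $V\ge\chi\mu^2P$ and $\chi\le n$. Define
$$
H=\frac nm,\quad X=\frac{(n-m)V}{n^2\mu^2P},\quad Y=\frac{\sigma^2T}{m\mu^2P},\quad
\ell_*=1+Y^{1/3}+H\min\{X^{1/2},X^{1/3}\}.
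$$
Expression (1) equals $\mu P\ell_*^2$ up to absolute constants, and we call $\ell_*$ the *effective lag*. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

## 3 PROPOSED ALGORITHM

A *reading* of agent $i$ in round $t$ is a query at the single point $x_t$. Readings and estimates with time index at most zero are defined to be zero and cost nothing. The algorithm has one parameter, an integer $\ell$, and uses one of two gradient estimators.

**Table estimator.** This is the SAGA estimator [6]. Agent $i$ stores a vector $h_i$, initially zero. In round $t$, a uniformly random set $S_t$ of $m_1$ agents returns readings $\hat a_i$, and
$$\tilde g_t=\frac1n\sum_{i=1}^nh_i+\frac1{m_1}\sum_{i\in S_t}(\hat a_i-h_i).\tag{2}$$
Each $i\in S_t$ then sets $h_i\leftarrow\hat a_i$.

**Panel estimator.** Table entries are about $H$ rounds old, so for $\ell<H$ we revisit some agents sooner. Divide time into *epochs* $E_k=\{(k-1)\ell+1,\dots,k\ell\}$. Put
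$$m_0=\lfloor m/6\rfloor,\qquad b=m_0\ell,\qquad J=\lceil\log_2(H/\ell)\rceil,$$
$$b_j=\Big\lceil\tfrac b{16}\max\{2^{-j/2},\,2^{-(J-1-j)/2}\}\Big\rceil\qquad(0\le j<J).$$
To *scatter* a list of readings over an epoch with $r$ slots per round means to assign them to the $r\ell$ slots by a uniformly random injection. All random draws below are independent.

1. *Table.* Run (2) with $m_1=m_0$. Let $\tilde G_k$ be the mean of $\tilde g_t$ over $E_k$.
2. *Panels.* For each $k\ge1$ and $j<J$, draw $b_j$ agents uniformly with replacement. Read each once in epoch $k-2^j$ (its opening) and once in epoch $k$ (its closing). Let $\delta_{j,k}$ be the mean of closing minus opening. All openings in an epoch are scattered together with $m_0$ slots per round. The closings are scattered separately in the same way.
3. *Probes.* For each round $t\in E_k$, draw $m_0$ agents uniformly with replacement. Read each in round $t$ and once in epoch $k-1$ (its baseline). The $b$ baselines are scattered with $2m_0$ slots per round.

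These three parts use at most $6m_0\le m$ queries per round. For $t\in E_k$, define
$$\hat G_k=2^{-J}\sum_{l=0}^{2^J-1}\tilde G_{k-l}+\sum_{j=0}^{J-1}2^{-j-1}\sum_{l=0}^{2^j-1}\delta_{j,k-l},\tag{3}$$
$$g_t=\hat G_{k-1}+\frac1{m_0}\sum_{\text{probes of round }t}(\text{reading}-\text{baseline}).\tag{4}$$
The panels are largest at the two extreme scales, because noise dominates at short lags and drift dominates at long lags.

> **Algorithm 1: Rotating-Panel Gradient Tracking**
>
> Choose a multiple $\ell$ of $D$. Set $\alpha=D/(\mu\ell)$ and $x^1=x^2=0$.
>
> For each *step* $I_\tau=\{(\tau-1)D+1,\dots,\tau D\}$, $\tau=1,2,\dots$:
> 1. Every agent plays $x_t=x^\tau$ for $t\in I_\tau$.
> 2. If $\ell\ge H$, use $g_t=\tilde g_t$ with $m_1=m$. Otherwise use (4).
> 3. Relay the new readings through the network.
> 4. Once they have arrived, set $x^{\tau+2}=x^\tau-\alpha g^\tau$, where $g^\tau=\frac1D\sum_{t\in I_\tau}g_t$.

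**Assumption 5.** The agents have labels and a common random seed. A message created in round $t$ and relayed by every agent is known to all by the start of round $t+D$, where $D\ge1$.

For the strongly connected digraphs of [1], one can take $D=n-1$, since the informed set grows in every round. Under Assumption 5, every agent can compute $x^{\tau+2}$ in time. A link carries at most $mD$ vectors per round.

## 4 CONVERGENCE ANALYSIS

### 4.1 Preliminary Lemmas

The first lemma is a form of Hoeffding's variance formula for random permutations [18].

**Lemma 1.** Let $\iota$ be a uniformly random injection from a finite set into $\{1,\dots,M\}$. If vectors $v_{r,s}$ satisfy $\sum_sv_{r,s}=0$ for each $r$, then
$$\mathbb E\Big\|\sum_rv_{r,\iota(r)}\Big\|^2\le\frac2M\sum_{r,s}\|v_{r,s}\|^2.$$

The second lemma hides a small mean among bounded numbers, even if all but one of them are revealed. A *cell* of size $\nu$ and mean $\vartheta\in[-1,1]$ is the random vector
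$$w_i=u_i-\frac1\nu\sum_{j=1}^\nu u_j+\vartheta,\qquad i=1,\dots,\nu,$$
where the $u_i$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Its entries lie in $[-3,3]$ and average exactly $\vartheta$.

**Lemma 2.** Let $s$ be a uniform sign. Given $s$, let $K$ independent cells of size $\nu$ have means $s\theta_1,\dots,s\theta_K$, with $|\theta_j|\le\theta$. A procedure, whose other inputs are independent of $s$ and these cells, adaptively requests entries and outputs a vector $Z$. Fix $k<\nu$, and let $\mathcal E$ be the event that it requests more than $k$ distinct entries of some cell. Then, for every fixed vector $v$,
$$\mathbb E\|Z-sv\|^2\ge\Big(1-\pi\theta\sqrt{\frac{Kk\nu}{\nu-k}}-\Pr(\mathcal E)\Big)\|v\|^2.$$

### 4.2 Main Results

To analyze Algorithm 1, extend the horizon to a multiple of $\ell$ by repeating $f_{i,T}$ with exact gradients. Sums over time refer to this horizon. Its regret $R\ge R_T^d$ is finite, because Assumption 2 gives all iterates finite second moments. Put $\sigma_t=\sigma$ for $1\le t\le T$, and $\sigma_t=0$ otherwise.

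For an $n$-tuple of vectors, write $|a|^2=\frac1n\sum_i\|a_i\|^2$. Define
$$a_i(t)=\nabla f_{i,t}(x_t),\qquad c_i(t)=\nabla f_{i,t}(x_t^*),\qquad \nabla_t=\nabla f_t(x_t),$$
all taken to be zero for $t\le0$. Let $\bar a_k$ and $G_k$ be the means of $a(t)$ and $\nabla_t$ over $E_k$. Let $\nabla^\tau$ be the mean of $\nabla_t$ over $I_\tau$. Finally, set
$$\omega_t=\sigma_t^2+\mathbb E|a(t)-c(t)|^2,\qquad\Omega=\sum_t\omega_t,$$
$$\Delta_k=\frac1\ell\sum_{t\in E_k}\Big(\sigma_t^2+\mathbb E|a(t)-\bar a_k|^2+\mathbb E|a(t)-\bar a_{k-1}|^2\Big).$$

**Lemma 3.** The following hold.

- (a) $\sum_t|c(t+1)-c(t)|^2\le2V$ and $\Omega\le\sigma^2T+2\chi\mu R$.
- (b) $\sum_t\mathbb E|a(t)-a(t-r)|^2\le6\Omega+6r^2V$ for every integer $r\ge0$.
- (c) $\ell\sum_k\Delta_k\lesssim\Omega+\ell^2V$.

**Lemma 4.** Suppose $\ell\ge6\kappa D$ and $g^\tau=\nabla^\tau+e_\tau+\zeta_\tau$, with $\mathbb E[\zeta_\tau\mid x^\tau]=0$. Then
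$$R\le16\mu\ell^2P+\frac{3D}\mu\sum_\tau\mathbb E\|e_\tau\|^2+\frac{3D^2}{\mu\ell}\sum_\tau\mathbb E\|\zeta_\tau\|^2.$$

**Lemma 5.** The errors $\tilde g_t-\nabla_t$ are martingale differences. With $\rho=m_1/n$,
$$\sum_t\mathbb E\|\tilde g_t-\nabla_t\|^2\lesssim\frac{\Omega+(1-\rho)V/\rho^2}{m_1}.$$

**Lemma 6.** If $\ell<H$, $m\ge6$ and $\sum_jb_j\le b$, then
$$\ell\sum_k\mathbb E\|\hat G_k-G_k\|^2\lesssim\frac\Omega{m\ell}+\frac{HV}m.$$

**Lemma 7.** Under the conditions of Lemma 6, estimator (4) has a decomposition as in Lemma 4 with
$$D\sum_\tau\mathbb E\|e_\tau\|^2\lesssim\frac\Omega{m\ell}+\frac{HV}m,\qquad D^2\sum_\tau\mathbb E\|\zeta_\tau\|^2\lesssim\frac{\Omega+\ell^2V}m.$$

**Theorem 1 (Upper bound).** There is an absolute constant $C_0$ with the following property. Let $m\ge6$, let Assumption 5 hold, and let $\ell$ be the least multiple of $D$ that is at least $C_0(\ell_*+\kappa D)$. On either class, Algorithm 1 satisfies
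$$R_T^d\lesssim\mu P(\ell_*+\kappa D)^2.$$

*Proof.* We first check that
$$\sqrt{\chi n}/m\le2\ell_*.\tag{5}$$
If $m>n/2$, this follows from $\chi\le n$. Otherwise $X\ge\chi/(2n)$, so $\ell_*\ge H\sqrt{\chi/(2n)}$.

Take $C_0\ge100$. Then $\ell\ge6\kappa D$ and $m\ell\ge C_0\sqrt{\chi n}/2$.

Suppose $\ell\ge H$. Lemma 4 with $e_\tau=0$ and Lemma 5 give
$$R\lesssim\mu P\ell^2+\frac\Omega{\mu m\ell}+\frac{\mu PH^3X}\ell.$$
Here $H^3X\le\ell^3$. For $X\le1$ this follows from $H\le\ell$, and for $X>1$ from $HX^{1/3}\le\ell_*$.

Suppose $\ell<H$. Then $X<1$ and $m<n/2$. Also $b\ge m\ell/12\ge4\sqrt n$ and $J\le\log_2n\le b/2$. Hence $\sum_jb_j\le J+0.43b\le b$, so the panels fit into their slots. Lemmas 4 and 7 give
$$R\lesssim\mu P\ell^2+\frac\Omega{\mu m\ell}+\frac{HV}{\mu m}.$$
The last term is at most $2\mu PH^2X\le2\mu P\ell^2$.

In both cases, Lemma 3(a) and $m\ell\ge C_0\chi/2$ yield
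$$R\le C_1\Big(\mu P\ell^2+\frac{\mu PY}\ell+\frac{4R}{C_0}\Big),$$
where $C_1$ does not depend on $C_0$. Choose $C_0\ge8C_1$ and use $Y\le\ell^3$. ∎

**Theorem 2 (Lower bound).** Suppose
$$T\ge Y^{1/3}+H(2+X^{1/3}).\tag{6}$$
For either class and every algorithm with budget $m$, some instance in the class has
$$R_T^d\gtrsim\mu P\ell_*^2.$$

With the other parameters fixed, (6) holds for all large $T$.

*Proof.* We use Propositions 1–3 of Section 5. Proposition 1 gives $\mu P(1+Y^{2/3})$. It remains to obtain $\mu PH^2\min\{X,X^{2/3}\}$ when $m<n$.

If $Q>L^2P/64$, then $V\le65Q$, and Proposition 2 suffices.

If $Q\le L^2P/64$ and $m>n/64$, then $V\le2L^2P\le2n\mu^2P$. Thus $X\le2$ and $H<64$, and Proposition 1 suffices.

In the remaining case, Proposition 3 gives $nV/(\mu m^2)\ge\mu PH^2X$. ∎

**Corollary 1.** Let $m\ge6$, and let Assumption 5 and (6) hold.

- (a) The minimax regret is of order (1) whenever $\kappa D\lesssim\ell_*$. This includes $mD\le\sqrt n$ in the general class and $mD\le\sqrt{n/\kappa}$ in the convex class.
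- (b) For $m=n$ and $\sigma=0$, regret $O(\kappa LD^2P)$ is attainable for every $Q$. For $m=n-1$ and $Q\ge n^2\mu^2P$, every algorithm has worst-case regret $\gtrsim(Q/n^2)^{2/3}(P/\mu)^{1/3}$.
- (c) For $\sigma=0$ and fixed $\mu,L,D$, regret $O(P+Q)$ uniformly in $n,P,Q$ is attainable if and only if $m/\sqrt n$ is bounded away from zero.

*Proof.* Part (a) follows from the theorems and (5). Part (b) follows by substitution. For (c), the last term of (1) is at most $nV/(\mu m^2)$, and it is of this order when $Q=\mu^2P$ and $m\le n/2$. ∎

**Remark 1.** The $Q$-term in [1] is therefore a property of TV-HSGT, and can be avoided at full participation. It becomes unavoidable as soon as the agents cannot all be read in the same round.

## 5 Worst-Case Examples

The examples use Assouad's method of independent hidden signs [19]. Every realization lies in the relevant class, so a lower bound on the average regret holds for some fixed instance. We assume (6) throughout.

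Let $\psi(u)=\sin^2(\pi u)$ on $[0,1]$, and let $\psi=0$ elsewhere. Then $|\psi'|\le\pi$ and $\psi'$ is Lipschitz. For integers $K\ge2$,
$$\sum_{k=1}^K\psi(k/K)=K/2,\qquad\sum_{k=1}^K\psi(k/K)^2\ge K/4.\tag{7}$$

### 5.1 A Mean Hidden by Noise

This construction is standard and is included for completeness.

**Proposition 1.** In both classes, the worst-case regret is $\gtrsim\mu P(1+Y^{2/3})$.

*Proof.* For independent uniform signs $s_j$, let every agent have the loss $\frac\mu2(x-y(t))^2$, where
$$y(t)=A\sum_{j\ge0}s_j\psi(t/K-j),\qquad A=\frac K\pi\sqrt{P/T}.$$
Then $p_t^2\le P/T$ and $q_t=\mu p_t$.

For $K=2$, each sign affects one round only, and the decision precedes that round's queries. The regret is thus $\gtrsim\mu P$.

For $Y\ge8$, take $K=\lfloor Y^{1/3}\rfloor\le T$. Add $N(0,\sigma^2)$ noise, independent of $x$, to each sampled gradient. Flipping one sign changes the law of the observations by at most $\mu A\sqrt{mK}/\sigma\le1/\pi$ in total variation. By (7) and the two-point bound (9) in the appendix, each complete block of $K$ rounds contributes $\gtrsim\mu A^2K$. The total is $\gtrsim\mu PK^2$. ∎

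**Remark 2.** Suppose regret is charged at the worst agent's own decision. Then a latency term is also necessary. For $3\le D<n$ and $T\ge D$, let $K=\lceil D/2\rceil$. Join one end of a $K$-node path to every node of a clique on the other agents. Give the clique the losses above, and give the path $\frac\mu2x^2$. The far end of the path learns nothing about $s_j$ during block $j$, so its regret is $\gtrsim\mu PD^2$. For bounded $\kappa$, Theorem 1 is therefore optimal under this criterion for every $D<n$.

### 5.2 A Mean Hidden by Local Drift

Here the gradients are exact. The local minimizers move quickly, but their movements almost cancel.

**Proposition 2.** Let $m<n$ and $X_Q=(n-m)Q/(n^2\mu^2P)$. In both classes, the worst-case regret is $\gtrsim\mu PH^2\min\{X_Q,X_Q^{2/3}\}$.

*Proof.* Set
$$W=\max\{1,\lfloor H/4\rfloor\},\qquad K=2+\lfloor X_Q^{1/3}\rfloor,\qquad\theta=\frac{\sqrt{n-m}}{2\pi n\sqrt K},$$
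$$A=\min\Big\{\frac W{6\mu}\sqrt{Q/T},\ \frac{KW}{\pi\theta}\sqrt{P/T}\Big\}.$$
Then $H/8\le W\le H$, and $KW\le T$ by (6).

Draw independent uniform signs $s_j$. Given the signs, draw independent cells $(w_{i,k})_{i\le n}$ for $k\ge1$, with means $\theta\sum_{j\ge0}s_j\psi(k/K-j)$. Put $w_{i,0}=0$. Let $y_i(t)$ interpolate linearly between the values $y_i(kW)=Aw_{i,k}$, and take
$$f_{i,t}(x)=\tfrac\mu2(x-y_i(t))^2.$$
The minimizer interpolates $A$ times the cell means. Hence $q_t\le6\mu A/W$ and $p_t\le\pi A\theta/(KW)$, and Assumptions 1–4 hold.

Cell $k$ affects only the rounds with $|t-kW|<W$. At most $k_0=m(2W-1)$ of its entries can therefore be requested. Either $k_0\le n/2$ or $k_0=m$, and in both cases
$$\frac{k_0n}{n-k_0}\le\frac{n^2}{n-m}.$$
Apply Lemma 2 to $s_j$ and the cells $jK+1,\dots,(j+1)K$. We have $\Pr(\mathcal E)=0$, so the factor in parentheses is at least $1/2$.

Over the $KW$ rounds of block $j$, the minimizers form a vector $s_jv$. By (7), the entries of $v$ sum to $A\theta KW/2$, so $\|v\|^2\ge A^2\theta^2KW/4$. Summing over complete blocks gives
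$$R_T^d\gtrsim\mu A^2\theta^2T\gtrsim\mu PW^2\min\{X_Q/K,\,K^2\}.$$
The choice of $K$ proves the claim. ∎

### 5.3 A Mean Hidden Along the Minimizer's Path

Now all agents drift in the same known way. This drift carries the minimizer through regions where their losses differ, and each region has to be learned separately.

**Proposition 3.** Let $Q\le L^2P/64$ and $m\le n/64$. In either class, the worst-case regret is $\gtrsim nV/(\mu m^2)$.

*Proof.* The hypothesis implies $\kappa\ge8$. Choose the parameters as follows.

| Class | $N$ | $B$ | $\lambda$ | $\gamma$ |
|---|---|---|---|---|
| general | $1$ | $\kappa$ | $2\mu$ | $2\mu$ |
| convex | $\lfloor\kappa/8\rfloor$ | $1$ | $2\sqrt{Q/P}$ | $L/2$ |

In both rows,
$$2\mu\le\lambda\le\min\{\gamma,2\sqrt{Q/P}\},\qquad NB\le\sqrt n,\qquad\lambda NB^2P\gtrsim V/\mu.\tag{8}$$
Put $W=\lfloor H/32\rfloor\ge2$, $p=\frac12\sqrt{P/T}$ and $\theta=\frac1{18}\sqrt{N/n}$. Then $\sqrt N B\theta\le1$.

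*Construction.* Split the agents into $N$ groups of sizes $n_g\in[n/(2N),2n/N]$. For each group $g$ and each $j\ge0$, independently draw a uniform sign $s_{g,j}$ and a cell $(w_{i,j})_{i\in g}$ with mean $\theta s_{g,j}$. For a small absolute constant $\varepsilon\le1/\pi$, let
$$\varphi_i(y)=\varepsilon B\sum_jw_{i,j}\psi(y-j),\qquad\bar\varphi_g(y)=\varepsilon B\theta\sum_js_{g,j}\psi(y-j).$$
Thus $\bar\varphi_g$ is the mean of $\varphi_i$ over group $g$.

Fix a bounded $C^2$ function $\eta$ with bounded first and second derivatives, such that $\eta(z)=z$ on $[-1,1]$. Write $x=pW\,(y,\sqrt{\lambda/\gamma}\,z)$ with $y\in\mathbb R$ and $z\in\mathbb R^N$. Agent $i$ in group $g$ has exact gradients of
$$f_{i,t}(x)=\lambda p^2W^2\Big[\tfrac12\big(y-\tfrac tW\big)^2+\tfrac12z_g^2-\varphi_i(y)\eta(z_g)+\tfrac12\bar\varphi_g(y)^2\Big].$$

*Smoothness and convexity.* In the coordinates $(y,z_g)$, the sum of the last two terms in the bracket has an $O(\varepsilon B)$-Lipschitz gradient. Its group mean has an $O(\varepsilon)$-Lipschitz gradient, because $B\theta\le1$. Fix $\varepsilon$ so that these two constants are at most $B/4$ and $1/2$.

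In the general class, $f_{i,t}$ is then smooth with constant $2\mu(1+\kappa/4)\le L$. In the convex class, it is convex and smooth with constant $5\gamma/4\le L$.

The group mean of the bracket is $\frac12$-strongly convex in $(y,z_g)$. Since $\lambda/2\ge\mu$ and $\gamma n_g/(2n)\ge\mu$, the function $f_t$ is $\mu$-strongly convex.

*Drift.* Each group mean is stationary at $y=t/W$, $z_g=\bar\varphi_g(t/W)$, so these coordinates give $x_t^*$. It follows that
$$q_t=\lambda p\le\sqrt{Q/T},\qquad p_t^2\le p^2(1+\pi^2\varepsilon^2NB^2\theta^2)\le P/T.$$
Assumption 4 holds because $\psi(0)=\psi'(0)=0$.

*Information.* The function $\bar\varphi_g^2$ does not depend on the signs. A gradient at one point therefore reveals at most one cell entry. In the first $T'=W\lfloor T/W\rfloor\ge T/2$ rounds, at most $2mT'$ entries are requested.

Call a cell *exposed* if more than $\lfloor n_g/2\rfloor$ of its entries are requested in these rounds. Each exposure takes more than $n/(4N)$ requests. So at most $8mT'N/n\le NT'/(4W)$ cells are exposed. This is a quarter of the number of cells with $j<T'/W$.

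*Regret.* Strong convexity of the group means gives
$$f_t(x)-f_t(x_t^*)\ge\frac{\lambda p^2W^2}{8N}\sum_g\big(z_g-\bar\varphi_g(t/W)\big)^2.$$
Apply Lemma 2 to each cell $(g,j)$ with $j<T'/W$, taking $K=1$ and $k=\lfloor n_g/2\rfloor$. Let $Z$ consist of the coordinates $z_g$ played in rounds $jW<t\le(j+1)W$. By (7), the target $s_{g,j}v$ has $\|v\|^2\ge\varepsilon^2B^2\theta^2W/4$.

We have $\pi\theta\sqrt{n_g}\le1/4$, and the exposure probability is at most $1/4$ on average over these cells. Summing and using (8),
$$R_T^d\gtrsim\lambda p^2W^2B^2\theta^2T'\gtrsim\frac{n\,\lambda NB^2P}{m^2}\gtrsim\frac{nV}{\mu m^2}.\qquad∎$$

## 6 Conclusion

For $n\ge\kappa^2$, a warm start and $m\ge6$ queries per round, expression (1) is the minimax dynamic regret up to an absolute constant and an additive latency term. Local gradient variation costs nothing when all agents are read together, and it has a polynomial cost otherwise.

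The range $n<\kappa^2$ and the dependence of the latency term on $\kappa$ are not settled here. Algorithm 1 is also tuned with known budgets and relays labelled messages. Attaining the same rate with unknown budgets and the row- and column-stochastic mixing of [1] is left for future work.

## Appendix

### A Proof of Lemma 1

The case $M=1$ is trivial. For $r\ne r'$, the zero-sum condition gives
$$\mathbb E\langle v_{r,\iota(r)},v_{r',\iota(r')}\rangle=-\frac1{M(M-1)}\sum_s\langle v_{r,s},v_{r',s}\rangle.$$
For each $s$, we have $-\sum_{r\ne r'}\langle v_{r,s},v_{r',s}\rangle\le\sum_r\|v_{r,s}\|^2$. Adding the diagonal terms bounds the expectation by $\frac1{M-1}\sum_{r,s}\|v_{r,s}\|^2$. ∎

### B Proof of Lemma 2

We use the following two-point bound. If the runs under $s=1$ and $s=-1$ can be coupled to give the same output with probability at least $\varrho$, then
$$\mathbb E\|Z-sv\|^2\ge\varrho\|v\|^2.\tag{9}$$
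This holds because $\|Z-v\|^2+\|Z+v\|^2\ge2\|v\|^2$.

Given $s$, the cells are independent and each has exchangeable entries. We may therefore answer the $r$th distinct request to a cell with its $r$th entry, without changing the law of the run.

The square root of the density of $u_i$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. A shift by $a_i$ thus moves it by at most $\pi|a_i|/2$ in $L^2$. Squared Hellinger distance is subadditive over products. Hence shifting all the $u_i$ by a vector $a$ changes their joint law by at most $\pi\|a\|/2$ in total variation.

In cell $j$, shift the first $k$ variables by $2\theta_j$ and the others by $-2\theta_jk/(\nu-k)$. Their average is unchanged, so the first $k$ entries under $s=-1$ become those under $s=1$. The total squared shift is at most $4\theta^2Kk\nu/(\nu-k)$.

The first $k$ entries of all cells can therefore be coupled to agree, except with probability $\pi\theta\sqrt{Kk\nu/(\nu-k)}$. Use the same other inputs in both runs. When the entries agree, either $\mathcal E$ occurs in both runs or the outputs coincide. The first alternative has probability at most $\Pr(\mathcal E)$. Now apply (9). ∎

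### C Proof of Lemma 3

(a) We have
$$|c(t+1)-c(t)|^2\le2q_t^2+\frac2n\sum_i\|\nabla f_{i,t}(x^*_{t+1})-\nabla f_{i,t}(x^*_t)\|^2.$$
The last term is at most $2L^2p_t^2$. In the convex class, cocoercivity bounds it by
$$2L\langle\nabla f_t(x^*_{t+1}),x^*_{t+1}-x^*_t\rangle\le2Lq_tp_t.$$
Summing, with Cauchy–Schwarz in the convex class, proves the first claim.

Next, $|a(t)-c(t)|^2\le2\chi\mu\,[f_t(x_t)-f_t(x_t^*)]$. In the general class, this follows from smoothness and strong convexity. In the convex class, average over $i$ the inequality
$$\|a_i(t)-c_i(t)\|^2\le2L\big[f_{i,t}(x_t)-f_{i,t}(x_t^*)-\langle c_i(t),x_t-x_t^*\rangle\big]$$
and use $\sum_ic_i(t)=0$. Summing over $t$ proves the second claim.

(b) Insert $c(t)$ and $c(t-r)$, and use $\sum_t|c(t)-c(t-r)|^2\le2r^2V$, which follows from (a).

(c) By Jensen's inequality,
$$\ell\sum_k\Delta_k\le\Omega+\frac2\ell\sum_{r=1}^{2\ell}\sum_t\mathbb E|a(t)-a(t-r)|^2.$$
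Now apply (b). ∎

### D Proof of Lemma 4

Let $u_\tau=x^*_{(\tau-1)D}$ and $r_\tau=\|x^\tau-u_\tau\|$. Let $w_\tau$ be the sum of $p_t$ over $(\tau-1)D\le t<(\tau+1)D$, with $p_t=0$ for $t\ge T$. Then $\sum_\tau w_\tau^2\le4DP$, $r_1=0$ and $r_2\le w_1$.

Let $\Gamma_\tau$ be the mean of $f_t(x^\tau)-f_t(x_t^*)$ over $I_\tau$. Since $\|x_t^*-u_\tau\|\le w_\tau$ on $I_\tau$, strong convexity and smoothness give
$$\langle\nabla^\tau,x^\tau-u_\tau\rangle\ge\Gamma_\tau-\tfrac L2w_\tau^2+\tfrac\mu2r_\tau^2,\qquad\|\nabla^\tau\|^2\le2L\Gamma_\tau.$$
We also have $\alpha\le1/(6L)$ and
$$2|\langle e_\tau,x^\tau-u_\tau\rangle|\le\tfrac\mu2r_\tau^2+\tfrac2\mu\|e_\tau\|^2,\qquad
\|g^\tau\|^2\le3\big(\|\nabla^\tau\|^2+\|e_\tau\|^2+\|\zeta_\tau\|^2\big).$$
Expanding the update therefore yields
$$\mathbb E\|x^{\tau+2}-u_\tau\|^2\le\mathbb E\Big[(1-\tfrac{\alpha\mu}2)r_\tau^2-\alpha\Gamma_\tau+\alpha Lw_\tau^2+\tfrac{3\alpha}\mu\|e_\tau\|^2+3\alpha^2\|\zeta_\tau\|^2\Big].$$
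Since $\|u_{\tau+2}-u_\tau\|\le w_\tau$, Young's inequality gives
$$\|x^{\tau+2}-u_\tau\|^2\ge(1-\tfrac{\alpha\mu}2)r_{\tau+2}^2-\tfrac2{\alpha\mu}w_\tau^2.$$
On summing over $\tau$, the $r$-terms telescope. The remaining $w$-terms, including $r_2^2\le w_1^2$, total at most $\frac4{\alpha\mu}\sum_\tau w_\tau^2$. Multiply by $D/\alpha$ and substitute $\alpha=D/(\mu\ell)$. ∎

### E Proof of Lemma 5

Let $h(t)$ be the table before round $t$. Given the past, (2) is unbiased. By the variance formula for sampling without replacement, its conditional variance is at most
$$\frac{\sigma_t^2}{m_1}+\frac{2(1-\rho)}{m_1}|a(t)-h(t)|^2.\tag{10}$$

Put $B_t=\mathbb E|h(t)-c(t)|^2$, with $B_0=0$. Each entry is refreshed with probability $\rho$, so
$$\mathbb E|h(t+1)-c(t)|^2\le(1-\rho)B_t+\rho\omega_t.$$
Young's inequality with parameter $\rho/2$ gives
$$B_{t+1}\le(1-\tfrac\rho2)B_t+2\rho\omega_t+\tfrac3\rho|c(t+1)-c(t)|^2.$$
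Thus $\sum_tB_t\le4\Omega+12V/\rho^2$. Substitute $\mathbb E|a(t)-h(t)|^2\le2\omega_t+2B_t$ into (10) and sum. ∎

### F Proof of Lemma 6

The decisions through epoch $k$ use only the estimates $\hat G_l$ with $l<k$ and the probes of epochs up to $k$. They are therefore independent of the following variables, taken jointly:

- the agent labels of panels that close in epoch $k$ or later, and of probes of later epochs;
- the injections and samples used for the openings, closings and baselines taken in epoch $k$.

Consider readings $\hat a_r$ of agents $i_r$ that are scattered together over epoch $k$, and let $\beta_r$ be fixed weights. Condition on all panel and probe labels, all earlier epochs, and the decisions in epoch $k$. The errors $\hat a_r-\bar a_{i_r,k}$ then have mean zero. Apply Lemma 1 to the choice of slots, add the independent sample noise, and average over the labels. This gives
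$$\mathbb E\Big\|\sum_r\beta_r(\hat a_r-\bar a_{i_r,k})\Big\|^2\le2\Delta_k\sum_r\beta_r^2.\tag{11}$$
The same conditioning shows that such sums from different epochs are orthogonal.

Let $M_{j,k}=2^{-j}\sum_{l=0}^{2^j-1}G_{k-l}$. Then $M_{j,k}-M_{j+1,k}=\frac12(M_{j,k}-M_{j,k-2^j})$. Telescoping over $j$ shows that (3) becomes exactly $G_k$ when $\tilde G_l$ is replaced by $G_l$ and $\delta_{j,l}$ by $G_l-G_{l-2^j}$.

Hence $\hat G_k-G_k$ is a sum of four parts: table errors, opening errors, closing errors and label errors. The label error of panel $(j,l)$ is
$$\frac1{b_j}\sum_r(\bar a_{i_r,l}-\bar a_{i_r,l-2^j})-(G_l-G_{l-2^j}).$$
Given the decisions through epoch $l$ and the labels of panels closed earlier, the labels of panels closing in epoch $l$ are independent and uniform. The label errors are thus mutually orthogonal, with second moments at most $\mathbb E|\bar a_l-\bar a_{l-2^j}|^2/b_j$.

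A level-$j$ panel enters at most $2^j$ of the estimates $\hat G_k$, each time with weight $2^{-j-1}$. A table error enters at most $2^J$ of them, with weight $1/(2^J\ell)$. Bound the four parts separately, using (11) and Lemma 5:
$$\ell\sum_k\mathbb E\|\hat G_k-G_k\|^2\lesssim\sum_{j<J}\frac\ell{2^jb_j}\sum_l\Big(\Delta_l+\mathbb E|\bar a_l-\bar a_{l-2^j}|^2\Big)+\frac{\Omega+H^2V}{2^J\ell m}.$$
By Lemma 3 and Jensen's inequality, the sum over $j$ is
$$\lesssim\sum_{j<J}\frac{2^{-j}\Omega+2^j\ell^2V}{b_j}.$$
The two lower bounds on $b_j$ in its definition give $\sum_j2^{-j}/b_j\lesssim1/b$ and $\sum_j2^j/b_j\lesssim2^J/b$. The claim follows from $b\ge m\ell/12$ and $\ell<H\le2^J\ell<2H$. ∎

### G Proof of Lemma 7

Let $I_\tau\subseteq E_k$. Let $\mathcal G_\tau$ be generated by the decisions through step $\tau$, the estimate $\hat G_{k-1}$, and the baseline slots of the probes of earlier steps in $E_k$. Define
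$$e_\tau=\mathbb E[g^\tau\mid\mathcal G_\tau]-\nabla^\tau,\qquad\zeta_\tau=g^\tau-\mathbb E[g^\tau\mid\mathcal G_\tau].$$

*Bias.* Let $U_\tau$ be the set of baseline slots not used by those earlier probes. Given $\mathcal G_\tau$, each probe of step $\tau$ has a uniform label and an independent baseline slot uniform on $U_\tau$. Its sample errors are centered. Writing $t(s)$ for the round of slot $s$,
$$e_\tau=(\hat G_{k-1}-G_{k-1})+\Big(G_{k-1}-\frac1{|U_\tau|}\sum_{s\in U_\tau}\nabla_{t(s)}\Big).$$
The set $U_\tau$ is a uniform subset of the $2b$ slots, of fixed size at least $b$. It is independent of the decisions in epoch $k-1$. The second bracket therefore has second moment at most $\Delta_{k-1}/b$. Each epoch has $\ell/D$ steps, so Lemmas 6 and 3(c), with $\ell<H$, prove the first bound.

*Variance.* Conditional expectation minimizes squared error, so
$$\mathbb E\|\zeta_\tau\|^2\le\mathbb E\|g^\tau-(\hat G_{k-1}+\nabla^\tau-G_{k-1})\|^2.$$
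Let probe $r$ have label $i_r$, round $t_r$, reading $\hat a_r$ and baseline $\hat a_r'$. The vector on the right equals
$$\frac1{m_0D}\sum_r\big(\hat a_r-\bar a_{i_r,k-1}-\nabla_{t_r}+G_{k-1}\big)-\frac1{m_0D}\sum_r\big(\hat a'_r-\bar a_{i_r,k-1}\big).$$
Given $\mathcal G_\tau$, the terms of the first sum are independent and centered. Inequality (11) applies to the second sum. Hence
$$D^2\,\mathbb E\|\zeta_\tau\|^2\le\frac2{m_0}\sum_{t\in I_\tau}\Big(\sigma_t^2+\mathbb E|a(t)-\bar a_{k-1}|^2+2\Delta_{k-1}\Big).$$
Sum over $\tau$ and apply Lemma 3(c). ∎
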